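# A Parameterized Approximation Scheme for Connectivity-Minus-One Partition in Hypergraphs of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partitioning a weighted hypergraph into $k$ nonempty parts, without size constraints, where a hyperedge meeting $\lambda$ parts is paid for $\lambda-1$ times. Greedy splitting approximates this problem within factor $2-\frac2k$. We give a deterministic $(1+\varepsilon)$-approximation whose running time is $2^{k^{O(k/\varepsilon)}}$ times a fixed polynomial in the input size. The hyperedges may be arbitrarily large. The main tool is a hypergraph counterpart of Thorup's tree packing theorem, valid for partitions in which no two parts share too much weight.

## 1 Introduction

Let $H=(V,E)$ be an explicitly given hypergraph with $n$ vertices and positive rational weights $w(e)$. Its *rank* is the largest size of a hyperedge. A *$k$-partition* is a partition of $V$ into $k$ nonempty parts. If $\lambda_e(\mathcal P)$ is the number of parts of $\mathcal P$ that meet $e$, we put
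$$\mathrm{cost}(\mathcal P)=\sum_{e\in E}w(e)\,(\lambda_e(\mathcal P)-1).$$
The *connectivity partition problem* ($k$-CPP) asks for a $k$-partition of minimum cost, where $2\le k\le n$. We denote the optimum by OPT. This objective is standard in VLSI design, and it is called $cost_1$ by Zhao, Nagamochi and Ibaraki [20]. In rank two the problem is the minimum $k$-cut problem.

For graphs, the problem is W[1]-hard in $k$ [5], and no polynomial time algorithm has a constant ratio below 2 under the Small Set Expansion Hypothesis [15]. Better ratios are possible in time $F(k)\,n^{O(1)}$. Gupta, Lee and Li obtained 1.9997 and then 1.81 [9, 10], and Kawarabayashi and Lin obtained $\frac53+\varepsilon$ [11]. Lokshtanov, Saurabh and Surianarayanan [13] gave a randomized $(1+\varepsilon)$-approximation in time $(k/\varepsilon)^{O(k)}n^{O(1)}$. Their algorithm relies on Thorup's theorem [19], which supplies a spanning tree that crosses an optimal partition only $O(k)$ times.

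Much less is known for unbounded rank. Narayanan, Roy and Patkar [17] obtained ratio $2-\frac2n$, and greedy splitting gives $2-\frac2k$ [20]. The cases $k\le5$ are solvable exactly as submodular partition problems (see [12]). We know of no published ratio that stays bounded away from 2 as $k$ grows. The $\frac43$-approximation for monotone submodular partition [3] concerns $\mathrm{cost}(\mathcal P)+w(E)$, so it gives no ratio for the $k$-CPP. Hypergraph $k$-cut, which pays for each cut hyperedge once, is a different problem; see [2, 4].

We show that the $k$-CPP in hypergraphs of any rank has a deterministic $(1+\varepsilon)$-approximation running in time $2^{k^{O(k/\varepsilon)}}$ times a fixed polynomial in the input size (Theorem 5). Large hyperedges cause two difficulties:

- A single hyperedge may force many tree edges across the partition, so Thorup's argument fails.
- Two distant pieces of one part may save cost by sharing hyperedges, so the objective is not local on a tree.

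We first use greedy splitting to reduce the problem to *thin* partitions (Section 2). We next construct trees that cross a thin partition a bounded number of times (Section 3), and make their fundamental cuts light (Section 4). Finally we show that savings between distant pieces can either be read off a small vertex set or be given up at little cost (Section 5). This allows a dynamic program (Section 6).

The minimality arguments in Section 3 are modelled on Mader's proof that dense graphs have highly connected subgraphs [14]. Section 4 follows Räcke's use of low-stretch trees [18]. Dynamic programming with the help of a tree that has few crossing edges was used for graphs in [10, 13].

## 2 Greedy Splitting and Thin Partitions

For disjoint sets $A,A'$, let $w(A,A')$ be the weight of the hyperedges meeting both. Let $\delta(A)$ be the set of hyperedges meeting both $A$ and its complement, and let $d(A)=w(\delta(A))$. Splitting a part into $A$ and $A'$ raises the cost by $w(A,A')$, and merging them lowers it by the same amount.

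The greedy splitting algorithm (GSA) starts from $\{V\}$ and performs a cheapest split $k-1$ times.

**Theorem 1 (Zhao, Nagamochi and Ibaraki [20, Corollary 4]).** *GSA runs in polynomial time and returns a $k$-partition of cost at most $(2-\frac2k)\mathrm{OPT}$.* □

Let $\Lambda$ be the cost of this partition, and let $\theta$ be the largest cost of one of its splits. We may assume that $\Lambda>0$ and that $1/\varepsilon$ is an integer. Put
$$L=4k/\varepsilon,\qquad \eta=\Lambda/L .$$
The parts present just before GSA first makes a split of cost $\theta$ are called *blocks*. There are fewer than $k$ blocks, and every split of a block costs at least $\theta$.

A partition $\{V_1,\dots,V_h\}$ with $h\le k$ is *thin* if its cost is at most $\Lambda$ and
$$w(V_i,V_j)\le\theta-\eta\qquad(i\ne j).\tag{1}$$
A hyperedge meeting at least two parts is *cut*. The cut hyperedges of a thin partition weigh at most $\Lambda$.

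**Lemma 1.** *(a) Every partition with fewer than $k$ parts admits a split of cost at most $\theta$.*

*(b) For some $h\le k$ there is a thin $h$-partition $\mathcal P$ with $\mathrm{cost}(\mathcal P)+(k-h)\theta\le \mathrm{OPT}+\varepsilon\Lambda/4$.*

*Proof.* (a) Some part $W$ meets two parts of the output of GSA. Restrict to $W$ the first split of GSA that separates two vertices of $W$.

(b) Start from an optimal $k$-partition, and merge two parts as long as they violate (1). Each merge saves more than $\theta-\eta$, and $k\eta=\varepsilon\Lambda/4$. □

It therefore suffices to find, for every $h$, an $h$-partition almost as cheap as the best thin one.

## 3 Spanning Trees with Few Crossing Edges

A *tree on $V$* may use any pairs of vertices as edges. An edge *crosses* a partition if its ends lie in different parts.

We treat each block $U$ separately. Until the proof of Theorem 3, every hyperedge is replaced by its intersection with $U$, and $\delta$, $d$ and "cut" refer to this hypergraph. Thus
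$$d(Z)\ge\theta\qquad(\emptyset\ne Z\subsetneq U).\tag{2}$$
The algorithm maintains a partition of $U$ into *clusters*. For the analysis we fix a thin partition $\mathcal P=\{V_1,\dots,V_h\}$, which the algorithm does not know. A cluster is *pure* if it lies in one $V_i$, and *mixed* otherwise.

Let $\gamma$ be the least positive integer such that $2^\gamma\ge q^2$, where
$$p=64L\gamma^2,\qquad q=64pL(2k)^{8L}.$$
Put $g=2^\gamma$, $\beta=\eta/(64\gamma)$ and $\alpha=\eta/(4q^2)$. Then $\gamma=O(L\log k)$ and $g=k^{O(L)}$.

We use two rules for merging clusters. The first applies when the hyperedges are heavy relative to the number of clusters.

Let $m(e)$ be the number of clusters met by $e$. For a set $\mathcal T$ of clusters, let $\mathrm{out}(e,\mathcal T)$ be the number of those that are not in $\mathcal T$. For $m\in\{2,4,\dots,g\}$ define
$$\Phi_m(\mathcal T)=\sum_{e:\,m(e)\ge m}w(e)\bigl(m/2-\mathrm{out}(e,\mathcal T)\bigr)^+,$$
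where $x^+=\max(x,0)$. A hyperedge with a positive term is *active*. We call $\mathcal T$ *$m$-dense* if $\Phi_m(\mathcal T)>\beta(|\mathcal T|-m/2)^+$.

**Lemma 2.** *If an $m$-dense set exists, an inclusionwise minimal one $\mathcal T$ can be found in time $2^g$ times a polynomial. For every partition of $\mathcal T$ into $t\ge2$ classes, the active hyperedges meeting at least two classes weigh more than $\beta\max(1,t/g)$.*

*Proof.* Put $r=m/2$. For each hyperedge with $m(e)\ge m$, fix $m$ of its clusters. A dense set has an active hyperedge, so it contains $r+1$ of the clusters fixed for that hyperedge. The function $\beta|\mathcal T|-\Phi_m(\mathcal T)$ is submodular. By trying all such $(r+1)$-sets and minimizing over their supersets [8], we can test whether a given collection contains a dense set. Deleting clusters one at a time gives a minimal one.

Let the classes be $\mathcal T_1,\dots,\mathcal T_t$, with $\mathcal T_1$ largest, and let $c$ be the weight to be bounded. We claim that
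$$c\min(r,x)>\beta x\quad\text{for some }x\ge\max(1,t-r).$$

Suppose that $|\mathcal T_1|\ge r$, and take $x=\sum_{l\ge2}\min(|\mathcal T_l|,r)$. Minimality gives $\sum_l\Phi_m(\mathcal T_l)\le\beta(|\mathcal T|-r-x)$. An active hyperedge meeting only one class has the same term for that class as for $\mathcal T$. The term of any other active hyperedge drops by at most $w(e)\min(r,x)$ on passing from $\mathcal T$ to $\mathcal T_1$. Since $\Phi_m(\mathcal T)>\beta(|\mathcal T|-r)$, the claim follows.

Suppose that $|\mathcal T_1|<r$, and take $x=|\mathcal T|-r$. Every active hyperedge meets more than $r$ clusters of $\mathcal T$, and hence two classes. Its term is at most $w(e)\min(r,x)$, so the claim follows again.

Thus $c>\beta\max(1,x/r)$, and $\max(1,x/r)\ge(r+x)/(2r)\ge t/g$. □

We connect a dense set using the fractional form of the hypertree packing theorem. It is obtained by splitting hyperedges into parallel copies of capacity at most one and packing bases of the hypergraphic matroid.

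**Theorem 2 (Frank, Király and Kriesell [7]).** *Let a hypergraph have capacities $c(e)$ such that, for every partition into $t$ classes, the hyperedges meeting at least two classes have total capacity at least $t-1$. Then one can compute in polynomial time a distribution on spanning trees, with each tree edge assigned to a hyperedge containing it, such that the expected number of edges assigned to $e$ is at most $c(e)$.* □

By Lemma 2, this applies to the active hyperedges on a minimal dense set, with capacities $g\,w(e)/\beta$.

When no set is dense, we can find two clusters whose boundaries almost entirely touch one and the same part.

**Lemma 3.** *Suppose that there are $N\ge2q$ clusters and that no set is $m$-dense for any $m\in\{2,4,\dots,g\}$. In time $2^{O(q)}$ times a polynomial we can find two clusters $Z,Z'$ with the following property. For every thin partition with at most $p$ mixed clusters, there is an index $j$ such that, in each of $\delta(Z)$ and $\delta(Z')$, the hyperedges missing $V_j$ weigh at most $\eta/4$.*

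*Proof.* The set of all clusters is not dense. So for each $m$, the hyperedges with $m(e)\ge m$ weigh at most $2\beta N/m$. Call $e$ *small* if $2\le m(e)<g$, and *large* if $m(e)\ge g$. Summing over $m$ gives
$$\sum_{e\text{ small}}w(e)m(e)\le4\gamma\beta N=\eta N/16 .$$
Call a cluster *good* if the small hyperedges meeting it weigh at most $\eta/8$. At least $N/2$ clusters are good. By (1) and (2):

> (∗) If a good pure cluster lies outside $V_i$, then the large hyperedges that meet it and miss $V_i$ weigh at least $\eta/2$.

For a set $\mathcal S$ of good clusters, let $f(\mathcal S)$ be the weight of the large hyperedges meeting a member of $\mathcal S$. Put $\psi(\mathcal S)=f(\mathcal S)-\alpha|\mathcal S|$, which is submodular.

*Step 1: shrinking.* We maintain a set $\mathcal S$ with $|\mathcal S|\ge q$ and $\psi(\mathcal S)\le2\Lambda$. The set of all good clusters qualifies, because $2\beta N/g\le\alpha N/2$.

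Call a large hyperedge *crowded* if it meets at least $2q$ members of $\mathcal S$, and fix $2q$ of these members. A subset of $\mathcal S$ is *anchored* if it contains $q$ of the fixed members of some crowded hyperedge. While $\mathcal S$ has an anchored proper subset with $\psi\le2\Lambda$, replace $\mathcal S$ by that subset and update these definitions. Such a subset is found by submodular minimization, after choosing the $q$ members and one cluster to omit.

We claim that at termination, *if the pure members of $\mathcal S$ do not all lie in one part, then every crowded hyperedge is cut.* Let $V_i$ contain a pure member. Let $\mathcal A$ be the set of pure members inside $V_i$, and let $\mathcal B\neq\emptyset$ be the set of the other pure members. Hyperedges meeting both are cut, so
$$\psi(\mathcal A)+\psi(\mathcal B)\le\psi(\mathcal S)+\Lambda+\alpha p\le4\Lambda .$$
If $\mathcal B$ is anchored, then $\psi(\mathcal B)>2\Lambda$, and hence $\psi(\mathcal A)<2\Lambda$.

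If $\mathcal B$ is not anchored, then no hyperedge missing $V_i$ is crowded, since at least $2q-p\ge q$ of its fixed members would be in $\mathcal B$. By (∗), the large hyperedges that meet $\mathcal B$ and miss $V_i$ then weigh at least $\eta|\mathcal B|/(4q)$. Hence
$$\psi(\mathcal A)\le\psi(\mathcal S)-\eta|\mathcal B|/(4q)+\alpha(|\mathcal B|+p)\le\psi(\mathcal S).$$

In both cases $\psi(\mathcal A)\le2\Lambda$, so $\mathcal A$ is not anchored. A crowded hyperedge contained in a part would make the corresponding set $\mathcal A$ anchored. This proves the claim.

*Step 2: a set $\mathcal S^*$ whose pure members lie in one part.* If the crowded hyperedges weigh more than $\Lambda$, they cannot all be cut, and we take $\mathcal S^*=\mathcal S$.

Otherwise let $\mathcal S_0$ consist of the $q$ members of $\mathcal S$ that meet the least weight of large uncrowded hyperedges. By averaging, such hyperedges contribute at most
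$$f(\mathcal S)\min(1,2q^2/|\mathcal S|)\le2q^2\alpha+2\Lambda\le3\Lambda$$
to $f(\mathcal S_0)$. Thus $f(\mathcal S_0)\le4\Lambda$. By exhaustive search choose $\mathcal S^*\subseteq\mathcal S_0$ maximizing
$$|\mathcal S^*|\,(2k)^{-\lfloor2f(\mathcal S^*)/\eta\rfloor}.$$
Then $|\mathcal S^*|\ge q(2k)^{-8L}=64pL$. Suppose that its pure members lie in several parts, and let $\mathcal A$ be the largest class of them. Then $|\mathcal A|\ge(|\mathcal S^*|-p)/k>|\mathcal S^*|/(2k)$, while $f(\mathcal A)\le f(\mathcal S^*)-\eta/2$ by (∗). This contradicts the choice of $\mathcal S^*$.

*Step 3: the pair.* In both cases $|\mathcal S^*|\ge64pL$ and $f(\mathcal S^*)\le\max(4\Lambda,\ \alpha|\mathcal S^*|+2\Lambda)$. It follows that $p\,f(\mathcal S^*)\le\eta|\mathcal S^*|/16$. Call a large hyperedge *rare* if it meets at most $p$ members of $\mathcal S^*$. At least half of the members meet rare hyperedges of total weight at most $\eta/8$. Output two such members.

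Let $V_j$ contain the pure members of $\mathcal S^*$. A large hyperedge that is not rare meets a pure member, and hence meets $V_j$. The small and rare hyperedges at each output cluster weigh at most $\eta/4$ in total. □

Table 1 combines the two rules. Each cluster $Z$ carries a probability distribution $\pi_Z$ on its vertices. The sequence of clusters is deterministic, and only the tree edges are random.

**Table 1: A random spanning tree of a block $U$.**

| | |
|---|---|
| 1 | Start with singleton clusters. |
| 2 | **while** there are at least $2q$ clusters **do** step 3 or step 4: |
| 3 | If an $m$-dense set exists for some $m$, take a minimal one and draw a tree on it by Theorem 2. Realize each tree edge by two vertices of its hyperedge, one in each end cluster. Merge the set, keeping the distribution of any one member. |
| 4 | Otherwise take $Z,Z'$ from Lemma 3. Join a vertex drawn from $\pi_Z$ to one drawn from $\pi_{Z'}$. Merge $Z$ and $Z'$, with distribution $(\pi_Z+\pi_{Z'})/2$. |
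| 5 | After the loop, connect the remaining clusters by any tree. |

**Lemma 4.** *The expected number of edges of this tree that cross $\mathcal P$ is at most $gp+14pkL+2q$.*

*Proof.* A hyperedge that is active in step 3 has $m(e)\ge m$ before the merge and $m(e)\le m/2$ after it. Hence it is active at most $\gamma$ times.

Call a mixed cluster a *seed* if it was formed from pure clusters. By Lemma 2, forming a seed in step 3 requires active cut hyperedges of weight more than $\beta$. So step 3 forms at most $\gamma\Lambda/\beta=p$ seeds.

Every mixed cluster contains a seed. By induction, the conclusion of Lemma 3 therefore always holds for $\mathcal P$, and step 4 forms no seed. Indeed, by (1) and (2), a pure cluster output by Lemma 3 lies in $V_j$.

An edge from step 3 crosses $\mathcal P$ only if its hyperedge is cut. The expected number of such edges is at most $\gamma g\Lambda/\beta=gp$. Step 5 adds fewer than $2q$ edges.

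For a cluster $Z$ chosen in step 4, let $j(Z)$ be the index from Lemma 3, and put $\mathrm{err}(Z)=\pi_Z(Z\setminus V_{j(Z)})$. The new edge crosses with probability at most $\mathrm{err}(Z)+\mathrm{err}(Z')$, and pure clusters have error zero. The chosen clusters that contain a given seed form a chain $Z_1\subsetneq Z_2\subsetneq\cdots$. It suffices to show that $\sum_t\mathrm{err}(Z_t)\le14kL$ for each such chain.

Write $j_t=j(Z_t)$. Call $t$ *clean* if there is a next index $t'>t$ with $j_{t'}=j_t$, and $Z_{t'}\setminus Z_t\subseteq V_{j_t}$.

Suppose that $t'$ exists but $Y=(Z_{t'}\setminus Z_t)\cap V_i$ is nonempty for some $i\ne j_t$. By (1) and (2), the hyperedges of $\delta(Y)$ missing $V_{j_t}$ weigh at least $\eta$. Those among them in $\delta(Z_t)\cup\delta(Z_{t'})$ weigh at most $\eta/2$. The others lie inside $Z_{t'}\setminus Z_t$ and are cut. For a fixed value of $j_t$ the sets $Z_{t'}\setminus Z_t$ are disjoint, so this happens at most $2L$ times. Thus at most $k(2L+1)$ indices are not clean.

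If $t$ and $t+1$ are both clean, then $j_t=j_{t+1}$, since the nonempty set $Z_{t+2}\setminus Z_{t+1}$ would otherwise lie in two parts. Hence $Z_{t+1}\setminus Z_t\subseteq V_{j_t}$. Also $\pi_{Z_{t+1}}\le\pi_{Z_t}/2$ on $Z_t$. So $\mathrm{err}(Z_{t+1})\le\mathrm{err}(Z_t)/2$.

The error is at most 1 and halves at all but $2k(2L+1)$ steps. Its sum is at most $2+4k(2L+1)\le14kL$. □

**Theorem 3.** *There is an integer $b_0=k^{O(k/\varepsilon)}$ such that, in time $2^{O(b_0)}$ times a polynomial, one can deterministically compute at most $n^2$ trees on $V$ with the following property. Every thin partition is crossed by at most $b_0$ edges of one of them.*

*Proof.* Connect the random trees of the blocks by fewer than $k$ fixed edges, and put $b_0=k(gp+14pkL+2q+1)$. The edge probabilities of the resulting tree can be computed exactly. They form a point of the spanning tree polytope, which can be written in polynomial time as a convex combination of at most $n^2$ trees [8]. Apply Lemma 4 and average. □

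## 4 Trees with Light Fundamental Cuts

For an edge $a$ of a tree $R$ on $V$, let $X_a$ be one component of $R-a$. We want $d(X_a)$ to be small for the crossing edges. We use two known constructions.

**Theorem 4.** *In a connected graph with $n$ vertices and positive edge lengths $\ell$, the following can be found in deterministic polynomial time.*

*(a) (Chandra, Das, Narasimhan and Soares [1]) A spanning subgraph whose length is $O(1)$ times that of a minimum spanning tree, and which stretches all distances by a factor $O(\log^2n)$.*

*(b) (Elkin, Emek, Spielman and Teng [6]) Given edge weights $u\ge0$, a spanning tree $R$ with $\sum_{xy}u(xy)\,\mathrm{dist}_R(x,y)\le O(\log^3n)\sum_{xy}u(xy)\ell(xy)$.* □

The weighted form of (b) follows from the average stretch bound for multigraphs, by taking a number of parallel copies roughly proportional to $u(xy)\ell(xy)$.

We also use a simple fact. If $j$ edges of a rooted tree cross a partition, then the part changes at most $2j$ times along a preorder. This holds because the descendants of a vertex form an interval.

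**Lemma 5.** *There are $b=O(b_0)$ and $B=O(b\Lambda\log^5n)$ with the following property. From a tree $R_0$ on $V$ one can compute in polynomial time a list of trees on $V$ such that, if at most $b_0$ edges of $R_0$ cross a thin partition $\mathcal P$, then some listed tree has at most $b$ crossing edges, each with $d(X_a)\le B$.*

*Proof.* Replace every hyperedge $e$ by the path visiting its vertices in a preorder of $R_0$, with weight $w(e)$ on each edge. Add the edges of $R_0$ with weight $\Lambda$. Let the resulting graph have weights $w'$, cut function $d'$ and $M$ edges. We may assume $M\ge2$. We have $d\le d'$, and the edges crossing $\mathcal P$ weigh at most $3b_0\Lambda$.

Given lengths $\ell$, put $W=\sum_aw'(a)\ell(a)$, so that $\ell(R_0)\le W/\Lambda$. Take the subgraph of Theorem 4(a), and route each weight $w'(xy)$ along a shortest path in it. Apply Theorem 4(b) to the subgraph with the resulting loads. For a positive integer constant $c$ and an integer $\rho=O(\log^5n)$, we obtain a tree $R$ with
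$$\ell(R)\le cW/\Lambda,\qquad \sum_{a\in R}\ell(a)d'(X_a)=\sum_{xy}w'(xy)\,\mathrm{dist}_R(x,y)\le\rho W .$$
Define $y_R(a)=\dfrac{\rho\Lambda+d'(X_a)}{(c+1)\rho\,w'(a)}$ for $a\in R$, and $y_R(a)=0$ otherwise. For any $z>0$, the lengths $\ell=z/w'$ thus give a tree with $\sum_az_ay_R(a)\le\sum_az_a$.

Start with $z\equiv1$. Repeatedly compute such a tree, list it with coefficient $\lambda=\min(1,1/\max_a y_R(a))$, and multiply each $z_a$ by $1+\lambda y_R(a)$. Stop when the sum $\Sigma$ of the coefficients reaches $\log_2M$. Then
$$2^{\sum\lambda y_R(a)}\le z_a\le Me^{\Sigma},$$
so the weighted average of $y_R(a)$ is at most 3 for every $a$. Each round has $\lambda=1$ or doubles some $z_a$, so there are $O(M\log M)$ rounds.

Summing over the edges that cross $\mathcal P$, we find a listed tree whose crossing edges satisfy $\sum(\rho\Lambda+d'(X_a))\le9(c+1)\rho b_0\Lambda$. Take $b=9(c+1)b_0$ and $B=\rho b\Lambda$. □

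## 5 Shields

In this section and in Lemma 7, $R$ is a tree on $V$ with $d(X_a)\le B$ for *every* edge $a$. Put
$$\Delta=\frac{\varepsilon\Lambda}{20b},\qquad\xi=\frac{\Delta}{18b^2}.$$
We describe partitions by labelings. For a labeling $\tau$ of a set $X\subseteq V$, let
$$\mathrm{cost}(\tau)=\sum_{e\cap X\ne\emptyset}w(e)\bigl(|\tau(e\cap X)|-1\bigr).$$
A labeling is *simple* if at most $b$ tree edges cross it. For a labeling $\sigma$ of $V$, let $\sigma[\tau]$ equal $\tau$ on $X$ and $\sigma$ elsewhere. When a label $a$ is understood, $\sigma_X$ equals $\sigma$ on $X$ and $a$ elsewhere.

The next lemma says that, after a cheap relabeling, a subtree interacts with the rest of the hypergraph almost only through the labels of a small set.

**Lemma 6.** *Let $X$ induce a subtree of $R$ with at most $b+1$ tree edges leaving it. We can compute a set $K(X)\subseteq X$, the shield of $X$, of size at most $s=(B/\xi)^{O(b)}$, in time polynomial in $s$ and the input size. It contains the ends in $X$ of the leaving edges. For every simple labeling $\sigma$ of $V$ there is a labeling $\sigma'$ with the following properties.*

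*(i) It equals $\sigma$ outside $X$, uses the same labels as $\sigma$, and has no new crossing edges.*

*(ii) If a simple labeling $\tau$ of $X$ agrees with $\sigma'$ on $K(X)$, then*
$$\mathrm{cost}(\sigma[\tau])+\mathrm{cost}(\sigma'|_X)\le\mathrm{cost}(\sigma)+\mathrm{cost}(\tau)+\Delta .$$

*(iii) If $\sigma\equiv a$ on $K(X)$, then $\sigma'=a$ wherever $\sigma=a$, and*
$$\mathrm{cost}(\sigma_{V\setminus X})+\mathrm{cost}(\sigma'_X)\le\mathrm{cost}(\sigma)+\Delta .$$

*Proof.* *Regions.* Call a nonempty set $K\subseteq X$ *closed* if it contains the ends in $X$ of the leaving edges, and every component of $R[X]-K$ has at most two neighbors in $K$. Adding the branch vertices of the subtree spanned by $K$ enforces the second condition and at most doubles $|K|$.

A component is a *twig* if it has one neighbor, and a *corridor* if it has two. A vertex of $K$ together with its twigs is a *hub*. The hubs and corridors are the *regions* of $K$. They partition $X$ into fewer than $2|K|$ subtrees, so their values of $d$ sum to at most $(4|K|+b+1)B$. The regions of a larger closed set refine them.

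*Construction.* A *mark* of a hyperedge $e$ is a mass $w(e)$ placed at a vertex of $e$. A tree of total mass $\mu$ can be broken into components of mass at most $\xi$ by deleting at most $\mu/\xi$ vertices: repeatedly delete a deepest vertex whose remaining subtree has mass above $\xi$.

Start from a closed set $K_0$ of size at most $2(b+1)$. For $j=0,\dots,2b+1$, do the following.

1. For each region $Y$ of $K_j$ and each $e\in\delta(Y)$, put a *region mark* of $e$ in $Y$. Extend $K_j$ to a closed set $K'$ such that every component of $R[X]-K'$ has mass at most $\xi$ from these marks.
2. For each corridor $Z$ of $K'$, let $u_1,\dots,u_l$ be the path through $Z$ between its two neighbors. The *position* of a vertex of $Z$ is the index of the nearest $u_t$. For each $e\in\delta(Z)$, put *end marks* at vertices of $e\cap Z$ of smallest and of largest position. Their total mass is at most $4B$. Add at most $4B/\xi$ of the $u_t$ to $K'$, so that each remaining interval of positions has mass at most $\xi$ from these marks. Call the resulting closed set $K_{j+1}$.

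Finally extend $K_{2b+2}$ to a set $K(X)$ such that every component of $R[X]-K(X)$ has mass at most $\xi$ from all marks together. Since $|K_{j+1}|=O((B/\xi)^2)(|K_j|+b)$, the size bound follows.

*Choice of a level.* Let $Q$ be the set of ends of the edges of $R[X]$ that cross $\sigma$, so that $|Q|\le2b$. The number of regions of $K_j$ meeting $Q$ is nondecreasing in $j$. Hence it is the same for $j$ and $j+1$, for some $j\le2b$. Fix this $j$.

For every region $Y$ of $K_j$ that meets $Q$, the set $Q\cap Y$ lies in one region $Y'$ of $K_{j+1}$. We define a set $D\subseteq Y'$ and a set $A$ of labels.

- If $Y'$ is the hub of $u$, let $D$ be the union of its twigs that meet $Q$, and let $A=\{\sigma(u)\}$.
- If $Y'$ is a corridor, let $D=Y'$, and let $A$ consist of the labels of its two neighbors.

No edge inside $Y\setminus D$ crosses $\sigma$. So all labels on $Y\setminus D$ belong to $A$. The tree neighbors of $D$ lie in $K_{j+1}$ and also have labels in $A$. Moreover:

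> (†) Apart from *exceptional* hyperedges of weight at most $2b\xi$, every $e\in\delta(Y)$ that meets $Y'$ has, for each $a\in A$, a mark in $Y\setminus D$ at a vertex labeled $a$.

For a hub, the exceptions are the hyperedges whose region mark for $Y$ lies in one of the at most $2b$ twigs forming $D$. For a corridor, $Y'$ is an interval of positions in a corridor $Z\subseteq Y$ of $K'$, and $e\in\delta(Z)$. The exceptions are the hyperedges with an end mark in that interval. Any other $e$ has an end mark on each side of $Y'$, and each side carries the label of the corresponding neighbor.

Over all $Y$, the exceptional hyperedges weigh at most $4b^2\xi$, counted with multiplicity.

*The labeling $\sigma'$.* For each such $Y$, fix $a\in A$. Give label $a$ to every vertex of $D$ whose label is not in $A$ and also occurs outside $X$. The neighbors of $D$ are never relabeled and have labels in $A$, so (i) holds.

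The relabeling in $Y$ can add only the label $a$ to a hyperedge $e$. If it does so and $e\subseteq Y$, then another label disappears from $e$. If it does so and $e\in\delta(Y)$, then $e$ is exceptional. Therefore
$$\mathrm{cost}(\sigma')\le\mathrm{cost}(\sigma)+4b^2\xi.\tag{3}$$

*Proof of (ii).* For every labeling $\tau$ of $X$,
$$\mathrm{cost}(\sigma[\tau])-\mathrm{cost}(\tau)=c_0+\sum_{e\in\delta(X)}w(e)\,\bigl|\sigma(e\setminus X)\setminus\tau(e\cap X)\bigr|,\tag{4}$$
where $c_0$ does not depend on $\tau$. Compare (4) for $\tau$ and for $\sigma'|_X$. The increase is at most the total weight of the pairs $(e,i)$ such that $i\in\sigma(e\setminus X)\cap\sigma'(e\cap X)$ and $i\notin\tau(e\cap X)$.

For such a pair, take $x\in e\cap X$ with $\sigma'(x)=i$. If the region of $K_{j+1}$ containing $x$ misses $Q$, then $\sigma'$ is constant on it, and the region mark of $e$ there has label $i$. Otherwise $x$ lies in some $Y'$, and $i\in A$ by the definition of $\sigma'$, so (†) applies. As $|A|\le2$, apart from pairs of weight at most $8b^2\xi$, the hyperedge $e$ has a mark at a vertex where $\sigma'=i\ne\tau$.

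The labelings $\sigma'|_X$ and $\tau$ can differ only in those components of $R[X]-K(X)$ that touch a crossing edge of one of them. There are at most $2b$ such components, and their marks have mass at most $2b\xi$. Together with (3), this proves (ii) with error $14b^2\xi$.

*Proof of (iii).* Now every set $A$ equals $\{a\}$, so no vertex loses label $a$. Regions missing $Q$ are labeled $a$. By (†), every nonexceptional $e\in\delta(X)$ has $a\in\sigma'(e\cap X)$. Hence $\mathrm{cost}(\sigma'_X)\le\mathrm{cost}(\sigma'|_X)+4b^2\xi$. Apply the bound just proved for (ii) with $\tau\equiv a$. The total error is $18b^2\xi=\Delta$. □

## 6 The Approximation Scheme

For a set $C$ of at most $b$ tree edges and $h\le k$, let $\mathrm{val}_h(C)$ be the least cost of an $h$-partition whose crossing edges all belong to $C$. It is $\infty$ if there is none. It can be computed by trying all labelings of the components of $R-C$.

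Root $R$. Let $X_v$ be the set consisting of $v$ and its descendants, and let $E_v$ be the set of tree edges inside $X_v$. Working upward, we compute families $\mathcal L_v\subseteq\mathcal C_v$ of subsets of $E_v$ of size at most $b$.

A *piece* at a child $u$ of $v$ is a nonempty set of the form $F$ or $F\cup\{vu\}$, where $F\in\mathcal L_u$. Consider a sequence of pieces at distinct children $u_1,u_2,\dots$, with at most $b$ edges in total. Given a set $Y_0$, put $Y_t=Y_0\cup X_{u_1}\cup\dots\cup X_{u_t}$. The union of the pieces is called

- a *bound group* if $Y_0=V\setminus X_v$ and $X_{u_t}$ meets $K(V\setminus Y_{t-1})$ for every $t\ge1$ (the empty sequence is allowed);
- a *free group* if $Y_0=\emptyset$, the sequence is nonempty, and the same condition holds for every $t\ge2$.

Each $V\setminus Y_t$ is a subtree with at most $b+1$ leaving edges, so its shield is defined.

**Table 2: The computation at a vertex $v$.**

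| | |
|---|---|
| 1 | List all bound groups and all free groups. |
| 2 | For each $j\le b$ and $h\le k$, retain free groups of size $j$ as follows. For every set of at most $b$ children, a group minimizing $\mathrm{val}_h$ among those avoiding these children must be retained, if one exists. |
| 3 | Let $\mathcal C_v$ contain $\mathcal C_u$ for every child $u$. Add every union, of size at most $b$, of one bound group and at most $b$ retained free groups. |
| 4 | Consider all pairs $(F,\tau)$, where $F\in\mathcal C_v$ and $\tau:X_v\to\{1,\dots,k\}$ has its crossing edges in $F$. Classify them by the size of $F$, the set $\tau(X_v)$, and the restriction of $\tau$ to $K(X_v)$. From each class take a pair with least $\mathrm{cost}(\tau)$, and put its set $F$ into $\mathcal L_v$. |

Step 2 is the usual search for a representative family (cf. [16]). Take a best group, branch on which of its children to forbid, and continue to depth $b$. This retains $b^{O(b)}$ groups for each $(j,h)$. Note also that $\emptyset\in\mathcal L_v$.

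**Lemma 7.** *Let $|C|\le b$, $h\le k$ and $j=|C\cap E_v|\ge1$. Then there is an $F\in\mathcal C_v$ with $|F|=j$ and*
$$\mathrm{val}_h\bigl((C\setminus E_v)\cup F\bigr)\le\mathrm{val}_h(C)+(5j-4)\Delta .$$
*The same holds for $\mathcal L_v$ with error $(5j-3)\Delta$.*

*Proof.* We may assume that $\mathrm{val}_h(C)$ is finite.

We first derive the second statement from the first. Let $\sigma$ attain $\mathrm{val}_h((C\setminus E_v)\cup F)$, and take $\sigma'$ from Lemma 6 with $X=X_v$. Let $(F',\tau)$ be the pair chosen in the class of $(F,\sigma'|_X)$. Then $\sigma[\tau]$ uses the same labels as $\sigma$. Its crossing edges lie in $(C\setminus E_v)\cup F'$, because $v\in K(X_v)$ unless $v$ is the root. By Lemma 6(ii), its cost is at most $\mathrm{cost}(\sigma)+\Delta$.

We prove the first statement by induction from the leaves. Call a child $u$ *occupied* if $C$ meets $E_u\cup\{vu\}$, and let $r$ be the number of occupied children. If $r=1$ and the edge to that child is not in $C$, the statement follows from $\mathcal C_u\subseteq\mathcal C_v$.

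Otherwise, replace each nonempty set $C\cap E_u$ in turn by a member of $\mathcal L_u$ of the same size $j_u$. This adds an error of at most $\sum_{j_u\ge1}(5j_u-3)\Delta$. We show below that a further error of $r\Delta$ suffices. If $r\ge2$, the total is then at most $(5j-2r)\Delta$. If $r=1$, then $j_u=j-1$, and the total is $\Delta$ for $j=1$ and $(5j-7)\Delta$ otherwise. In all cases it is at most $(5j-4)\Delta$.

*Decomposition into groups.* Now $C\cap E_v$ is a union of pieces. Let $\sigma$ attain $\mathrm{val}_h(C)$, and put $a=\sigma(v)$.

Start with $Y=V\setminus X_v$. While $K(V\setminus Y)$ meets $X_u$ for an unused occupied child $u$, use $u$ and add $X_u$ to $Y$. The pieces of the used children form a bound group, and at the end $\sigma\equiv a$ on $K(V\setminus Y)$.

Lemma 6(iii) splits $\sigma$ into $\sigma_0=\sigma_Y$ and a remainder $\sigma'_{V\setminus Y}$, and raises the total cost by at most $\Delta$. Every label of $\sigma$ occurs in one of the two. The remainder equals $a$ outside the subtrees of the unused occupied children, and its crossing edges lie in their pieces.

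Repeat with the remainder, starting from $Y=X_u$ for any unused occupied child $u$. This produces free groups $C_1,\dots,C_t$, where $t\le r$. The last group takes the whole remaining labeling, so Lemma 6 is applied at most $r$ times.

Let $C_0$ be the union of the bound group and $C\setminus E_v$. Let $h_l$ be the number of labels in the labeling obtained for $C_l$. All these labelings use $a$, so
$$\sum_{l=0}^t(h_l-1)\ge h-1,\qquad\sum_{l=0}^t\mathrm{val}_{h_l}(C_l)\le\mathrm{val}_h(C)+r\Delta.\tag{5}$$

*Recombination.* For $l=1,\dots,t$ in turn, replace $C_l$ by a retained group of the same size that avoids the children of all other current groups and has no larger $\mathrm{val}_{h_l}$. Then (5) still holds. The set $F=(C_0\cup\dots\cup C_t)\cap E_v$ has size $j$ and belongs to $\mathcal C_v$.

Take labelings $\sigma_l$ attaining $\mathrm{val}_{h_l}(C_l)$. Rename their labels so that $\sigma_l(v)=a$ and no other label is shared. The sets on which they differ from $a$ are disjoint, so they combine into one labeling $\hat\sigma$ with at least $h$ labels.

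For every hyperedge $e$,
$$|\hat\sigma(e)|-1\le\sum_l\bigl(|\sigma_l(e)|-1\bigr).$$
Indeed, if $a\in\hat\sigma(e)$, then equality holds. Otherwise at most one of the sets $\sigma_l(e)$ omits $a$. Thus $\mathrm{cost}(\hat\sigma)\le\sum_l\mathrm{cost}(\sigma_l)$.

Merging labels until $h$ remain adds neither cost nor crossing edges. Together with (5), this completes the proof. □

**Theorem 5.** *Given an explicitly listed hypergraph of any rank with positive rational weights, an integer $2\le k\le n$ and $0<\varepsilon\le1$, a deterministic algorithm finds a $k$-partition $\mathcal Q$ with*
$$\sum_e w(e)\,(\lambda_e(\mathcal Q)-1)\le(1+\varepsilon)\,\mathrm{OPT}.$$
*Its running time is $2^{k^{O(k/\varepsilon)}}$ times a polynomial in the input size whose degree is an absolute constant.*

*Proof.* Run GSA, compute the trees of Theorem 3, and apply Lemma 5 to each of them. For every resulting tree, contract its edges with $d(X_a)>B$, both in the tree and in $H$. This preserves the remaining fundamental cuts, and the costs of partitions that respect the contraction.

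Run Table 2 on the contracted instance. For each $h\le k$, take an $h$-partition attaining the minimum of $\mathrm{val}_h$ over the family $\mathcal C$ of the root, if this minimum is finite. Undo the contraction and complete the partition by $k-h$ greedy splits. Output the best result.

Let $\mathcal P$ be the thin $h$-partition of Lemma 1(b). One of the trees has at most $b$ edges crossing $\mathcal P$, and none of these is contracted. For that tree, Lemma 7 gives an $h$-partition of cost at most $\mathrm{cost}(\mathcal P)+5b\Delta$; the case $h=1$ is trivial. By Lemma 1, its completion costs at most
$$\mathrm{cost}(\mathcal P)+(k-h)\theta+5b\Delta\le\mathrm{OPT}+\varepsilon\Lambda/2\le(1+\varepsilon)\mathrm{OPT}.$$

For the running time, note that $k\le b$ and $1/\varepsilon\le b$, and take $s\ge b$. A simple labeling changes at most $2b$ times along a preorder, so step 4 of Table 2 has $s^{O(b)}$ classes. Hence $|\mathcal L_v|\le s^{O(b)}$.

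Each child in a group, except the first child of a free group, has at most $s$ choices. So each vertex has $s^{O(b^2)}$ bound groups and $n\,s^{O(b^2)}$ free groups. It adds $s^{O(b^2)}$ new sets to $\mathcal C_v$.

Finally, $s=(b\log n)^{O(b)}$, and $(\ln n)^c\le c!\,n$ for every positive integer $c$. Thus $s^{O(b^2)}\le b^{O(b^3)}n$. Since $b=k^{O(k/\varepsilon)}$, the bound follows. □

## 7 Conclusion and Remark

We have improved the ratio $2-\frac2k$ of greedy splitting to $1+\varepsilon$ for the connectivity-minus-one objective, in fixed-parameter time and with no restriction on the rank. The graph case shows that the error $\varepsilon$ cannot be removed unless FPT = W[1] [5]. It also shows that the dependence on $k$ cannot be polynomial under the Small Set Expansion Hypothesis [15].

Our dependence on $k$ and $1/\varepsilon$ is doubly exponential, which is much worse than the bound of [13] for graphs. We leave open whether that bound can be matched in arbitrary rank. Lemma 6 uses the particular form of the objective, and we claim no approximation scheme for the other two hypergraph objectives of [20].
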